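# THE EXACT REGRET CONSTANT FOR LINEAR BANDITS UNDER UNKNOWN LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic linear bandits in which every action must satisfy a linear constraint that depends on the unknown reward parameter and is never observed. When the constraint is active, the known regret guarantees have order $\widetilde{\mathcal O}(T^{2/3})$. We determine the optimal regret including its leading constant. The constant is an explicit function of a Gaussian quantile, the shadow price of the constraint, and the cost of an optimal experimental design. A Thompson Sampling algorithm comes within any prescribed $\varepsilon$ of this constant on every instance. No algorithm improves on it for a set of instances of positive measure. Both results hold for general compact convex action sets and every fixed confidence level.

***Index Terms*—** stochastic linear bandit, safe learning, Thompson Sampling, optimal design, instance optimality.

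## 1. INTRODUCTION

In a stochastic linear bandit, a learner repeatedly selects a vector and receives a noisy linear reward. Both upper confidence bound methods [1] and linear Thompson Sampling (LTS) [2, 3] have regret $\widetilde{\mathcal O}(\sqrt T)$ over $T$ rounds. This rate persists under an unknown stage-wise linear constraint if the learner also receives measurements of the constraint [4, 5, 6, 7].

This paper concerns the model of Amani, Alizadeh and Thrampoulidis [8], which has no such measurements. Their Safe-LUCB algorithm has regret $\widetilde{\mathcal O}(\sqrt T)$ if the optimal action has a known positive slack $\Delta$, and $\widetilde{\mathcal O}(T^{2/3})$ in general. Moradipari, Alizadeh and Thrampoulidis [9] obtain the same two rates for Safe-LTS and ask whether the bound for $\Delta=0$ can be improved. To our knowledge, these are the best published general guarantees for this model.

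We show exactly how far the bound can be improved. Suppose that, with probability $1-\delta$, all actions must be safe and the regret must be at most $cT^{2/3}$. For almost every parameter $\theta_\star$, the optimal asymptotic value of $c$ is

$$c_\star(\theta_\star)=3\big(q\,R\,\Gamma(\theta_\star)\big)^{2/3}.\tag{1}$$

Here $R$ is the noise level, $q=\Phi^{-1}(1-\delta/2)$ is a standard normal quantile, and $\Gamma$ is defined in (6). Theorem 3.6 gives the upper bound and Theorem 3.9 the lower bound. The same formula, with a larger $q$, gives the exact price of a stricter limit on the probability of a violation. Our algorithm also retains the $\widetilde{\mathcal O}(\sqrt T)$ rate of [9, Theorem 3.2] when $\Delta>0$.

Several ingredients come from earlier work. Seed exploration, conservative safe sets, and the idea of ending exploration adaptively are from [8]. Our design is a cost-weighted form of Elfving's $c$-optimal design [10]. Designs weighted by reward gaps also underlie the asymptotic theory of unconstrained linear bandits [11], and costly information is the usual source of $T^{2/3}$ rates in partial monitoring [12]. Lemma 3.3 uses Lindeberg's method and the variance-completion device of martingale limit theory [13]. The lower bound follows the Hájek–Le Cam approach to local optimality and superefficiency [14, Ch. 8].

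### 1.1. Safe stochastic linear bandit problem

**Reward.** In round $t$, the learner picks $x_t$ from a known set $\mathcal D_0\subset\mathbb R^d$ and sees $r_t=x_t^\top\theta_\star+\xi_t$. The horizon $T$ is known.

**Safety constraint.** A matrix $B\neq0$ and a number $z>0$ are known. The slack of $x$ under a parameter $\theta$ is $s_\theta(x)=z-x^\top B\theta$. The safe set is $\mathcal D_0^s(\theta)=\{x\in\mathcal D_0:s_\theta(x)\ge0\}$.

**Goal.** Define

$$v_\theta(z')=\max\{x^\top\theta:x\in\mathcal D_0,\ x^\top B\theta\le z'\},\qquad V(\theta)=v_\theta(z),\qquad g_\theta(x)=V(\theta)-x^\top\theta.$$

Let $X(\theta)$ be the set of optimal safe actions. The safety gap is $\Delta=\max_{x\in X(\theta_\star)}s_{\theta_\star}(x)$, and the regret is $R(T)=\sum_{t\le T}g_{\theta_\star}(x_t)$.

Fix $0<\delta_s\le\delta<1$. An algorithm *meets level $c$* at $\theta_\star$ if

$$\mathbb P(\text{some }x_t\text{ is unsafe})\le\delta_s,\qquad \mathbb P\big(\text{all }x_t\text{ are safe and }R(T)\le cT^{2/3}\big)\ge1-\delta.\tag{2}$$

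For $\delta_s=\delta$, the first condition is redundant, and (2) is the type of guarantee given in [8, 9]. In general, put

$$\delta_1=\min\{\delta_s,\delta/2\},\qquad\delta_2=\delta-\delta_1,\qquad q=\tfrac12\big[\Phi^{-1}(1-\delta_1)+\Phi^{-1}(1-\delta_2)\big]>0.\tag{3}$$

**Instance constant.** Under the assumptions of Section 2.1, $v_\theta$ is concave and nondecreasing. Hence

$$\nu_\eta(\theta)=\frac{V(\theta)-v_\theta(z-\eta)}{\eta},\qquad0<\eta\le z,\tag{4}$$

is nondecreasing in $\eta$, and it lies in $[0,V(\theta)/z]$. Its limit $\nu(\theta)$ as $\eta\downarrow0$ is the *shadow price* of the constraint. The regret cost of estimating $b^\top\theta$ with safe actions is measured by the seminorm

$$\kappa_\theta(b)=\inf\Big\{\sum_i|a_i|\sqrt{g_\theta(y_i)}:\ b=\sum_ia_iy_i,\ \ y_i\in\mathcal D_0^s(\theta)\Big\},\tag{5}$$

where the sums are finite. We set

$$\bar\kappa(\theta)=\max_{x\in X(\theta)}\kappa_\theta(B^\top x),\qquad\Gamma(\theta)=\nu(\theta)\,\bar\kappa(\theta).\tag{6}$$

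From now on, $c_\star$ is given by (1) with $q$ from (3).

## 2. TARGETED LINEAR THOMPSON SAMPLING ALGORITHM

Targeted-LTS first uses a short pure exploration phase to find an approximately optimal action $\hat x$. It then estimates the single number $\hat x^\top B\theta_\star$ at nearly the smallest possible regret. Finally, it runs LTS on a fixed safe set that is accurate near $\hat x$.

> **Algorithm 1: Targeted-LTS**
>
> **Input:** $T,\delta_s,\delta$, and an accuracy $\varepsilon>0$.
>
> **Pure exploration phase:** For $n=1,\dots,N$, play each seed action once and update $\hat\theta_n$. If $n<N$ and test (9) passes, set $\widehat{\mathcal D}=\mathcal D_n$ and go to the last phase.
>
> **Targeted exploration phase:** Compute the design (10) and play it according to (11). Form $\widehat{\mathcal D}$ from (13) and (14).
>
> **Safe exploration-exploitation phase:** Run LTS on $\widehat{\mathcal D}$ until round $T$.

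### 2.1. Model assumptions

Let $\mathcal F_{t-1}$ contain the history up to and including the choice of $x_t$. All vector norms are Euclidean.

**Assumption 1.** *For a known $R>0$, we have $\mathbb E[\xi_t|\mathcal F_{t-1}]=0$ and $\mathbb E[e^{\alpha\xi_t}|\mathcal F_{t-1}]\le e^{\alpha^2R^2/2}$ for all $\alpha\in\mathbb R$.*

**Assumption 2.** *For known $S$ and $L$, we have $\theta_\star\in\Theta_0=\{\theta:\|\theta\|\le S\}$, and $\|x\|\le L$ on $\mathcal D_0$.*

**Assumption 3.** *The set $\mathcal D_0$ is compact and convex, contains $0$, and spans $\mathbb R^d$.*

The spanning condition is weaker than the seed ball used in [9]. Write $M=L\|B\|$, $G=2LS$ and $K=L+MG/z$.

By scaling down a basis contained in $\mathcal D_0$, we obtain linearly independent *seed actions* $w_1,\dots,w_d$ with $S\|B^\top w_i\|\le z$. They are safe for every $\theta\in\Theta_0$. Let $\omega$ be the least singular value of $[w_1,\dots,w_d]$. Expanding $b$ in this basis gives $\kappa_\theta(b)\le\sqrt{dG}\|b\|/\omega$. Thus $\Gamma\le\Gamma_{\max}:=LSM\sqrt{dG}/(z\omega)$ on $\Theta_0$.

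Put $q_j=\Phi^{-1}(1-\delta_j+3\delta_0)$ for $j=1,2$, and $\tilde q=(q_1+q_2)/2$. Here $\delta_0\in(0,\delta_1/3)$ is fixed small enough that

$$3(R\Gamma_{\max})^{2/3}\big(\tilde q^{2/3}-q^{2/3}\big)\le\varepsilon/4.\tag{7}$$

Through Section 3.2, constants in $\mathcal O(\cdot)$ depend only on the known problem data and on $\delta_s,\delta,\varepsilon$. We assume $T\ge T_1$, where $T_1$ depends only on the same quantities.

### 2.2. Pure exploration phase

This phase has at most $N=\lceil\varepsilon T^{2/3}/(4dG+4)\rceil$ sweeps through the seed actions. After $n$ sweeps, let $\hat\theta_n$ be the least squares estimate projected onto $\Theta_0$. Define

$$\Lambda=\frac{2dR^2}{\omega^2}\log\frac{2dT}{\delta_0},\qquad\rho_n=\sqrt{\frac\Lambda n}\quad(n<N),\qquad\rho_N=\frac R\omega\sqrt{\frac{2d}N\log\frac{2d}{\delta_0}}.$$

Let $\mathcal E_1$ be the event that $\|\hat\theta_n-\theta_\star\|\le\rho_n$ after every sweep performed. Apply the sub-Gaussian tail bound to the $d$ noise averages, with one union bound for $n<N$ and another for $n=N$. This gives $\mathbb P(\mathcal E_1)\ge1-2\delta_0$.

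Put $\mathcal D_n=\{x\in\mathcal D_0:s_{\hat\theta_n}(x)\ge M\rho_n\}$. On $\mathcal E_1$,

$$\{x\in\mathcal D_0:s_{\theta_\star}(x)\ge2M\rho_n\}\subseteq\mathcal D_n\subseteq\mathcal D_0^s(\theta_\star).\tag{8}$$

The algorithm exits early if some $\eta\in\{z/2,z/4,\dots\}$ satisfies

$$2M\rho_n\le\eta\qquad\text{and}\qquad2M\rho_n\Big(\nu_\eta(\hat\theta_n)+\frac{2K\rho_n}\eta\Big)\le\frac nT.\tag{9}$$

### 2.3. Targeted exploration phase

Write $\hat\theta=\hat\theta_N$, $\rho=\rho_N=\mathcal O(T^{-1/3})$ and $\gamma=T^{-1/6}$. Choose $\hat x\in X(\hat\theta)$, and set

$$\hat\nu=\nu_\gamma(\hat\theta)+2K\rho/\gamma,\qquad\hat g=g_{\hat\theta}+\gamma.$$

The quantity to be estimated is $m=\hat x^\top B\theta_\star$. Find a representation

$$B^\top\hat x=\sum_ia_iy_i,\quad y_i\in\mathcal D_N,\qquad\text{with cost}\quad\hat\kappa=\sum_i|a_i|\sqrt{\hat g(y_i)}\tag{10}$$

within $\gamma$ of the infimum. At most $d$ points are needed: for fixed points and signs, minimizing the cost is a linear program with $d$ equality constraints. Since $w_i/2\in\mathcal D_N$, a representation exists and $\hat\kappa=\mathcal O(1)$. Also $\hat\nu=\mathcal O(1)$.

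Play each $y_i$ for $n_i$ rounds, where

$$E=(\tilde qR\hat\nu\hat\kappa T)^{2/3}+\frac\varepsilon8T^{2/3},\qquad n_i=\left\lceil\frac{E|a_i|}{\hat\kappa\sqrt{\hat g(y_i)}}+\sqrt T\right\rceil.\tag{11}$$

Direct substitution gives

$$\sum_in_i\hat g(y_i)\le E+\mathcal O(\sqrt T),\qquad\sigma:=R\Big(\sum_i\frac{a_i^2}{n_i}\Big)^{1/2}\le\frac{R\hat\kappa}{\sqrt E}=\mathcal O(T^{-1/3}).\tag{12}$$

Since $\hat g\ge\gamma$ on $\mathcal D_N$, the phase lasts $\mathcal O(T^{5/6})$ rounds and fits within the horizon.

Give each round devoted to $y_i$ the weight $\pi_t=a_i/(n_i\sigma)$. With sums over this phase, let

$$\hat m=\sigma\sum_t\pi_tr_t,\qquad\hat Q=\sum_t\pi_t^2(r_t-x_t^\top\hat\theta)^2.$$

Draw an independent $\zeta\sim\mathcal N(0,1)$ and form the upper confidence bound

$$\bar m=\hat m+\sigma\Big(q_1+\zeta\sqrt{(1-\hat Q)_+}\Big).\tag{13}$$

The random term supplies whatever variance the noise lacks. This makes Gaussian quantiles asymptotically valid for every noise process allowed by Assumption 1. If $B^\top\hat x=0$, we skip the sampling and put $\bar m=\sigma=\hat\kappa=0$.

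### 2.4. Safe exploration-exploitation phase

After targeted exploration, the estimated safe set is

$$\widehat{\mathcal D}=\big\{x\in\mathcal D_0:\ \bar m+(x-\hat x)^\top B\hat\theta+\rho\|B^\top(x-\hat x)\|\le z\big\},\tag{14}$$

replaced by $\{0\}$ if it is empty. After an early exit, it is $\mathcal D_n$.

On this set we start a fresh copy of the LTS algorithm of [3], with Gaussian perturbations. We use [3, Theorem 1] in the following form, obtained by rescaling the actions. Under Assumptions 1 and 2, on any fixed nonempty compact subset of $\mathcal D_0$, the regret of LTS over at most $T$ rounds against the best action of that subset is at most

$$\mathcal R_{\rm TS}=C_{\rm TS}\sqrt T\log^{3/2}T\tag{15}$$

with probability at least $1-\delta_0$. The constant $C_{\rm TS}$ depends only on $d,L,S,R,\delta_0$.

## 3. REGRET ANALYSIS

In the last phase, the instantaneous regret splits as

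$$g_{\theta_\star}(x_t)=\underbrace{\min_{x\in\widehat{\mathcal D}}g_{\theta_\star}(x)}_{\text{Term I}}+\underbrace{\max_{x\in\widehat{\mathcal D}}(x-x_t)^\top\theta_\star}_{\text{Term II}}.$$

Bound (15) controls the sum of Term II. The leading constant comes from balancing Term I against the cost of targeted exploration. We first show that the estimates used in this balance are accurate enough.

**Lemma 3.1.** *For $\theta,\theta'\in\Theta_0$ and $z'\ge z/2$, we have $|v_\theta(z')-v_{\theta'}(z')|\le K\|\theta-\theta'\|$. Consequently, $|\nu_\eta(\theta)-\nu_\eta(\theta')|\le2K\|\theta-\theta'\|/\eta$ for $\eta\le z/2$.*

*Proof.* Let $x$ attain $v_\theta(z')$, and put $\beta=z'/(z'+M\|\theta-\theta'\|)$. Then $\beta x$ is feasible for $v_{\theta'}(z')$, and

$$\beta x^\top\theta'\ge v_\theta(z')-(1-\beta)LS-L\|\theta-\theta'\|\ge v_\theta(z')-K\|\theta-\theta'\|.$$

Now exchange $\theta$ and $\theta'$. ∎

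**Lemma 3.2.** *Along any sequence with $T\to\infty$ and $\hat\theta\to\theta$,*

$$\operatorname{dist}(\hat x,X(\theta))\to0,\qquad\limsup\hat\nu\le\nu(\theta),\qquad\limsup\hat\kappa\le\bar\kappa(\theta).$$

*Proof.* Continuity of $V$ shows that $X(\cdot)$ has a closed graph, which gives the first claim. For fixed $\eta\le z/2$, eventually $\hat\nu\le\nu_\eta(\hat\theta)+2K\rho/\gamma$, and the right side tends to $\nu_\eta(\theta)$. Letting $\eta\downarrow0$ gives the second claim.

For the third, it suffices to treat subsequences with $\hat x\to x\in X(\theta)$. Fix any representation of $B^\top x$ allowed in (5). Append the expansion of $B^\top(\hat x-x)$ in the seed actions; its coefficients tend to zero. Multiply every point by $\beta=1-M(\rho+\|\hat\theta-\theta\|)/z$, and divide every coefficient by $\beta$.

The new points lie in $\mathcal D_N$, so this representation is admissible in (10). Its cost converges to the cost of the representation we fixed. Hence $\limsup\hat\kappa\le\kappa_\theta(B^\top x)\le\bar\kappa(\theta)$. ∎

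**Lemma 3.3.** *Condition on any first-phase history in $\mathcal E_1$ with no early exit and $B^\top\hat x\ne0$. Then $Z=(\bar m-m)/\sigma-q_1$ satisfies*

$$\sup_y|\mathbb P(Z\le y)-\Phi(y)|=\mathcal O(T^{-1/16}).$$

*Proof.* The weights are now deterministic, with $\sum_t\pi_t^2=R^{-2}$ and $|\pi_t|\le R^{-1}T^{-1/4}$. Summing within the phase, let

$$Y_t=\sum_{j\le t}\pi_j\xi_j,\qquad Q_t=\sum_{j\le t}\pi_j^2\,\mathbb E[\xi_j^2|\mathcal F_{j-1}],$$

and let $Y,Q$ be their final values. Assumption 1 gives $Q\le1$ and bounds the conditional third and fourth absolute moments of $\xi_t$. We have $Z=Y+\zeta\sqrt{(1-\hat Q)_+}$. Put $Z'=Y+\zeta\sqrt{1-Q}$.

The martingale sum $\sum_t\pi_t^2\xi_t^2-Q$ has variance $\mathcal O(T^{-1/2})$. Each residual $r_t-x_t^\top\hat\theta$ differs from $\xi_t$ by at most $L\rho$. Therefore $\mathbb E|\hat Q-Q|=\mathcal O(T^{-1/4})$, and so $\mathbb E|Z-Z'|=\mathcal O(T^{-1/8})$.

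For a smooth bounded $f$ with bounded derivatives, write $f_v(y)=\mathbb Ef(y+\sqrt v\,\zeta)$. The variable $Q_t$ is $\mathcal F_{t-1}$-measurable, and

$$f_{1-Q_{t-1}}(y)=\mathbb E_\zeta f_{1-Q_t}\big(y+\zeta\sqrt{Q_t-Q_{t-1}}\big).$$

The Gaussian increment here has the same conditional mean and variance as $\pi_t\xi_t$. Taylor's theorem therefore gives

$$\big|\mathbb E[f_{1-Q_t}(Y_t)|\mathcal F_{t-1}]-f_{1-Q_{t-1}}(Y_{t-1})\big|=\mathcal O(\|f'''\|_\infty|\pi_t|^3).$$

Telescoping compares $\mathbb Ef(Z')$ with $\mathbb Ef(\zeta)$. Hence

$$|\mathbb Ef(Z)-\mathbb Ef(\zeta)|=\mathcal O\big(\|f'\|_\infty T^{-1/8}+\|f'''\|_\infty T^{-1/4}\big).$$

Apply this to smooth upper and lower approximations of $\mathbf 1_{(-\infty,y]}$ with transition width $T^{-1/16}$. ∎

Let $\mathcal E$ be the event that $\mathcal E_1$ holds, that (15) holds in the last phase, and that $0\le\bar m-m\le2\tilde q\sigma$ if there is no early exit.

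**Lemma 3.4.** *The probability of an unsafe action is at most $\delta_1\le\delta_s$. Moreover, $\mathbb P(\mathcal E)\ge1-\delta$, and all actions are safe on $\mathcal E$.*

*Proof.* Seed actions are always safe. On $\mathcal E_1$, so are all actions in the sets $\mathcal D_n$. If also $\bar m\ge m$, every $x$ satisfying (14) obeys

$$x^\top B\theta_\star=m+(x-\hat x)^\top B\theta_\star\le z.$$

For $T\ge T_1$, the error in Lemma 3.3 is at most $\delta_0$. Thus $Z<-q_1$ and $Z>q_2$ have conditional probabilities at most $\delta_1-2\delta_0$ and $\delta_2-2\delta_0$, respectively. The event $\mathcal E_1$ fails with probability at most $2\delta_0$, and (15) fails with probability at most $\delta_0$. Union bounds give both claims. ∎

### 3.1. Problem dependent upper bound

Suppose that $\mathcal E$ holds and the algorithm exits early at sweep $n$. By (8), monotonicity of $\nu_\eta$, Lemma 3.1 and (9),

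$$\text{Term I}\le V(\theta_\star)-v_{\theta_\star}(z-2M\rho_n)\le2M\rho_n\,\nu_\eta(\theta_\star)\le n/T.$$

Since $n<N$, it follows that

$$R(T)\le(dG+1)n+\mathcal R_{\rm TS}\le\tfrac\varepsilon4T^{2/3}+\mathcal R_{\rm TS}.\tag{16}$$

**Theorem 3.5.** *Let Assumptions 1–3 hold and let $\Delta>0$. Put $\bar\Delta=\min\{\Delta,z\}$ and*

$$n_\Delta=\Big\lceil16M^2\Lambda/\bar\Delta^2+4\sqrt{MK\Lambda T/\bar\Delta}\Big\rceil.$$

*If $n_\Delta<N$, which holds for all large $T$, then on $\mathcal E$ the algorithm exits early and*

$$R(T)\le(dG+1)n_\Delta+\mathcal R_{\rm TS}.$$

*For fixed $\Delta$, this bound has order $\sqrt T$ up to logarithmic factors.*

*Proof.* Take $\eta\in\{z/2,z/4,\dots\}\cap[\bar\Delta/2,\bar\Delta)$. Then $\nu_\eta(\theta_\star)=0$, so $\nu_\eta(\hat\theta_n)\le2K\rho_n/\eta$. Both conditions in (9) therefore hold once $n\ge n_\Delta$. Apply (16). ∎

### 3.2. General upper bound

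Now suppose that $\mathcal E$ holds and there is no early exit. The first phase costs at most $dGN$. Since $g_{\theta_\star}\le g_{\hat\theta}+(K+L)\rho\le\hat g$, the second phase costs at most $E+\mathcal O(\sqrt T)$ by (12).

To bound Term I, let $x^\circ$ be a point of $X(\theta_\star)$ nearest to $\hat x$, and put $D=\|\hat x-x^\circ\|$. Let $y$ attain $v_{\theta_\star}(z-\gamma)$, and consider

$$x=(1-\tau)x^\circ+\tau y,\qquad\tau=\frac{2\tilde q\sigma+2\rho\|B\|D}{\gamma-4M\rho}=\mathcal O(T^{-1/6}).$$

Then $s_{\theta_\star}(x)\ge\tau\gamma$ and $\|x-\hat x\|\le D+2L\tau$. The left side of the inequality in (14) is at most

$$x^\top B\theta_\star+(\bar m-m)+2\rho\|B\|\|x-\hat x\|\le z-\tau\gamma+2\tilde q\sigma+2\rho\|B\|D+4M\rho\tau=z.$$

Thus $x\in\widehat{\mathcal D}$. By Lemma 3.1,

$$\text{Term I}\le g_{\theta_\star}(x)=\tau\gamma\,\nu_\gamma(\theta_\star)\le\tau\gamma\hat\nu\le2\tilde q\hat\nu\sigma+\mathcal O(DT^{-1/3}+T^{-1/2}).$$

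By (11) and (12), $2\tilde q\hat\nu\sigma T\le2(\tilde qR\hat\nu\hat\kappa T)^{2/3}$. Adding the three phases gives

$$\frac{R(T)}{T^{2/3}}\le3(\tilde qR\hat\nu\hat\kappa)^{2/3}+\frac{3\varepsilon}8+\mathcal O\big(D+T^{-1/6}\log^{3/2}T\big).\tag{17}$$

This leads to our main upper bound.

**Theorem 3.6.** *Let Assumptions 1–3 hold, and fix $0<\delta_s\le\delta<1$ and $\varepsilon>0$. Targeted-LTS has the following properties, uniformly over the noise processes allowed by Assumption 1.*

*(a) There is a constant $C$ such that it meets level $C$ at every $\theta_\star\in\Theta_0$, for every $T\ge T_1$.*

*(b) At every $\theta_\star\in\Theta_0$, it meets level $c_\star(\theta_\star)+\varepsilon$ for all sufficiently large $T$. In particular, with probability at least $1-\delta$, all actions are safe and*

$$R(T)\le\Big[3\big(qR\,\Gamma(\theta_\star)\big)^{2/3}+\varepsilon\Big]T^{2/3}.$$

*(c) Let $\Theta\subseteq\Theta_0$ be compact, with $X(\theta)$ a singleton for every nonzero $\theta\in\Theta$. For all sufficiently large $T$, it meets level $\sup_\Theta c_\star+\varepsilon$ simultaneously at all points of $\Theta$.*

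*Proof.* By Lemma 3.4, it suffices to bound the regret on $\mathcal E$. Part (a) follows from (16) and (17), since $\hat\nu$, $\hat\kappa$ and $D$ are bounded.

Suppose (b) or (c) fails. Then there are horizons $T\to\infty$, true parameters converging to some $\theta$, and outcomes in $\mathcal E$ with $R(T)>(c_\star(\theta)+\varepsilon)T^{2/3}$. In case (b), the true parameters all equal $\theta$. By (16), these outcomes eventually have no early exit. This rules out $\theta=0$, because $\Delta\ge z/2$ near $0$ and Theorem 3.5 applies.

We have $\hat\theta\to\theta$, so Lemma 3.2 gives $\limsup\hat\nu\hat\kappa\le\Gamma(\theta)$. In case (b), it also gives $D\to0$. In case (c), both $\hat x$ and $x^\circ$ converge to the unique point of $X(\theta)$, so again $D\to0$. Now (7) and (17) give $\limsup R(T)/T^{2/3}\le c_\star(\theta)+5\varepsilon/8$, a contradiction. ∎

For comparison, suppose as in [9] that $V(\theta_\star)\le1$ and that a ball of radius $\epsilon_0$ about the origin is safe. Representing $b$ by two opposite points of this ball gives $\kappa_{\theta_\star}(b)\le\|b\|/\epsilon_0$. Hence

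$$c_\star(\theta_\star)\le3\Big(\frac{qRL\|B\|}{z\epsilon_0}\Big)^{2/3},$$

with no explicit dependence on $d$. The bound of [8, Theorem 3], with exploration in the same ball and fixed $\delta$, is larger by a factor of order at least $(d^2\log T)^{1/3}$.

### 3.3. Matching lower bound

In this subsection the noise is i.i.d. $\mathcal N(0,R^2)$, which satisfies Assumption 1. Any algorithm can then be run under any $\theta\in\mathbb R^d$.

Call $\theta_0$ *regular* if $V$ is differentiable at $\theta_0$. Lemma 3.1 holds for any radius $S$, so $V$ is locally Lipschitz. By Rademacher's theorem, almost every parameter is regular.

The next lemma shows that the regret paid for information and the regret paid for caution add up. A learner cannot save by using the same rounds for both.

**Lemma 3.7.** *Let $\theta_0$ be regular, with $\Gamma=\Gamma(\theta_0)>0$. There is a vector $u\ne0$ such that the following holds for all $\alpha,K_0>0$ and all sufficiently small $\psi>0$. If $\theta$ and $\theta'=\theta+\psi hu$ are within $K_0\psi$ of $\theta_0$, and $x\in\mathcal D_0$ is safe for both, then*

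$$(1+\alpha)\,g_\theta(x)\ge(x^\top u)^2+\psi(\Gamma h-\alpha).\tag{18}$$

*Proof.* Write $g,s,v,\nu,\kappa,\bar\kappa,X$ for the quantities at $\theta_0$. Note that $\nu>0$.

*Step 1: the multiplier.* The identity $V(\lambda\theta_0)=\lambda v(z/\lambda)$ shows that $v$ is differentiable at $z$, with derivative $\nu$. Define the affine function $\ell=g-\nu s$. For $x\in\mathcal D_0$, concavity gives

$$x^\top\theta_0\le v(z-s(x))\le V(\theta_0)-\nu s(x).$$

Thus $\ell\ge0$ on $\mathcal D_0$, and $\ell=s=0$ on $X$.

For every $a>0$, there are $\eta>0$ and $y_\pm\in\mathcal D_0$ with

$$s(y_\pm)=\pm\eta,\qquad\ell(y_\pm)\le a\eta.\tag{19}$$

Indeed, let $y_\pm$ attain $v(z\mp\eta)$. For small $\eta$ their constraints are active, because $v$ is strictly increasing near $z$. Differentiability then gives $\ell(y_\pm)=o(\eta)$.

*Step 2: the gradient.* For all $x$ and $k$,

$$x^\top(\theta_0+k)=V(\theta_0)-\ell(x)-\nu s_{\theta_0+k}(x)+(x-\nu B^\top x)^\top k.\tag{20}$$

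Let $x\in X$ and let $k$ be small. Then $|s_{\theta_0+k}(x)|\le M\|k\|$ and $\pm s_{\theta_0+k}(y_\pm)\ge\eta/2$. So there are $y\in\{y_+,y_-\}$ and $0\le p\le2M\|k\|/\eta$ such that $x'=(x+py)/(1+p)$ has $s_{\theta_0+k}(x')=0$. Applying (20) to $x'$ gives

$$V(\theta_0+k)\ge V(\theta_0)+(x-\nu B^\top x)^\top k-2aM\|k\|-o(\|k\|).$$

Since $a$ and the direction of $k$ are arbitrary,

$$\nabla V(\theta_0)=x-\nu B^\top x\qquad\text{for every }x\in X.\tag{21}$$

*Step 3: the direction.* Choose $x^\circ\in X$ with $\kappa(B^\top x^\circ)=\bar\kappa$. The Hahn–Banach theorem gives $u$ with $(x^\circ)^\top Bu=\bar\kappa$ and $|b^\top u|\le\kappa(b)$ for all $b$. In particular,

$$(x^\top u)^2\le g(x)\qquad\text{on }\mathcal D_0^s(\theta_0).\tag{22}$$

Thus $x^\top u=0$ on $X$. By (21), $\nu x^\top Bu$ is constant on $X$, and its value is $\Gamma$.

*Step 4: actions near $X$.* Fix $a>0$ with $2a/\nu\le\alpha$ and $2a(1+a/\nu+MK_0)\le\alpha$. Take $\eta$ and $y_\pm$ from (19).

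For $x\in\mathcal D_0$, put $p=|s(x)|/\eta$. Choose $y\in\{y_+,y_-\}$ so that $x'=(x+py)/(1+p)$ has $s(x')=0$. Then $g(x')=\ell(x')$, and (22) gives

$$(x^\top u+py^\top u)^2\le(1+p)\big(\ell(x)+p\ell(y)\big).$$

Expanding, we obtain

$$(x^\top u)^2\le\ell(x)+p\big[\ell(x)+(1+p)a\eta+2|x^\top u||y^\top u|\big].$$

The bracket tends to $a\eta$ as $\operatorname{dist}(x,X)\to0$. Hence there is $\chi>0$ such that, for small $\psi$, every $x$ as in the lemma with $\operatorname{dist}(x,X)\le\chi$ satisfies

$$\begin{aligned}(x^\top u)^2&\le\ell(x)+2a|s(x)|,\\ \ell(x)+\nu s_\theta(x)&\le g_\theta(x)+a\psi,\\ \psi\Gamma h&\le\nu s_\theta(x)+a\psi.\end{aligned}$$

The second inequality follows from (20), (21) and differentiability of $V$. For the third, safety under $\theta'$ gives $s_\theta(x)\ge\psi h\,x^\top Bu$. Moreover, $|h|\le2K_0/\|u\|$, and $\nu x^\top Bu\to\Gamma$ as $x$ approaches $X$.

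Since $s_\theta(x)\ge0$ and $\ell(x)\ge0$, the second inequality also gives $|s(x)|\le(g_\theta(x)+a\psi)/\nu+MK_0\psi$. Combining these bounds yields

$$(x^\top u)^2+\psi\Gamma h\le(1+2a/\nu)g_\theta(x)+2a\psi(1+a/\nu+MK_0).$$

This implies (18).

*Step 5: actions far from $X$.* Suppose $\operatorname{dist}(x,X)>\chi$. The action $x'=zx/(z+MK_0\psi)$ is safe for $\theta_0$ and is within $\mathcal O(\psi)$ of $x$. By (22), $(x^\top u)^2\le g_\theta(x)+\mathcal O(\psi)$.

By compactness, $g$ has a positive lower bound on the safe actions at distance at least $\chi/2$ from $X$. Therefore $g_\theta(x)$ is bounded away from zero, uniformly for small $\psi$. The term $\alpha g_\theta(x)$ then absorbs all terms of order $\psi$, which proves (18). ∎

**Lemma 3.8.** *Let $\theta_0$ be regular and $0\le c<c_\star(\theta_0)$, and take $u$ from Lemma 3.7. There are $H,\mu>0$ such that the following holds for every $K_1>0$ and all sufficiently large $T$. For every algorithm and every $e$ with $\|e\|\le K_1$, the algorithm fails to meet level $c$ at*

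$$\theta^{(h)}=\theta_0+T^{-1/3}(e+hu)$$

*for a set of $h\in[-H,H]$ of Lebesgue measure at least $\mu$.*

*Proof.* Choose $\alpha>0$ with $c'=(1+\alpha)c+2\alpha<c_\star(\theta_0)$. Define

$$W=\frac{2(c'/3)^{3/2}}{R\Gamma}<2q,\qquad F(p)=\Phi\big(\Phi^{-1}(p)+W\big)-p.$$

The function $F$ is continuous on $[0,1]$. It is concave, since $F'(p)=e^{-W\Phi^{-1}(p)-W^2/2}-1$ is decreasing.

We claim that $F<1-\delta$ on $[0,\delta_s]$. The inequality is clear at $p=0$ and at $p=\delta$. For $0<p<\delta$, the inequality $F(p)\ge1-\delta$ means

$$W\ge\Phi^{-1}(1-p)+\Phi^{-1}(1-\delta+p).$$

The right side is symmetric about $\delta/2$, and differentiation shows that it decreases on $(0,\delta/2]$. For $p\le\delta_s$, it is therefore at least its value at $\delta_1$, which is $2q$. This proves the claim.

By continuity, there is $\mu_0>0$ with $\delta_s+2\mu_0<1$ and

$$F(p)<1-\delta-2\mu_0\qquad\text{for }0\le p\le\delta_s+2\mu_0.\tag{23}$$

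Give $h$ the prior $\mathcal N(0,R^2/\alpha)$. Choose $H$ with $\mathbb P(|h|>H)\le\mu_0$. Choose $\mu$ so that sets of Lebesgue measure below $\mu$ have prior probability at most $\mu_0$.

Put $\psi=T^{-1/3}$ and $I=\psi^2\sum_t(x_t^\top u)^2$. The algorithm's action rules do not depend on $h$. Hence the posterior of $h$ given the full history is Gaussian, with precision $J=(\alpha+I)/R^2$.

Let $h^+$ be the largest $h'\in[-H,H]$ for which all played actions are safe under $\theta^{(h')}$. Set $h^+=-H$ if there is none. This is a function of the history.

Let $\mathcal S$ be the event that $|h|\le H$, all actions are safe, and $R(T)\le cT^{2/3}$. On $\mathcal S$, apply (18) to $\theta^{(h)}$ and $\theta^{(h^+)}$, with $K_0=K_1+H\|u\|$. Summing over rounds and multiplying by $\psi^2$ gives

$$0\le\Gamma(h^+-h)\le c'-(\alpha+I).$$

Consequently, on $\mathcal S$,

$$0\le\sqrt J\,(h^+-h)\le\max_{y\ge0}\frac{\sqrt y\,(c'-y)}{R\Gamma}=W.$$

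Let $P=\mathbb P(h>h^+\mid\text{history})$. The posterior probability of $[h^+-W/\sqrt J,\,h^+]$ is exactly $F(P)$. Jensen's inequality gives $\mathbb P(\mathcal S)\le F(\mathbb EP)$.

Suppose the failure set has measure below $\mu$. Then, with prior probability at least $1-2\mu_0$, we have $|h|\le H$ and (2) holds at $\theta^{(h)}$. For such $h$, the event $h>h^+$ implies an unsafe action. Hence $\mathbb EP\le\delta_s+2\mu_0$, while $\mathbb P(\mathcal S)\ge1-\delta-2\mu_0$. This contradicts (23). ∎

**Theorem 3.9.** *Fix $\mathcal D_0,B,z$ as above and $0<\delta_s\le\delta<1$. Let the noise be i.i.d. $\mathcal N(0,R^2)$.*

*(a) Take any sequence of algorithms, one for each horizon. For Lebesgue-almost every $\theta$, if the sequence meets level $c$ at $\theta$ for all large $T$, then $c\ge c_\star(\theta)$.*

*(b) Let $\Theta$ be convex with nonempty interior, let $\theta_0\in\Theta$ be regular, and let $c<c_\star(\theta_0)$. For all sufficiently large $T$, no algorithm meets level $c$ at every point of $\Theta$.*

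*Proof.* Safe actions have nonnegative regret, so we may assume $c\ge0$.

(a) Fix a rational $c$ and an integer $T_0$. Let $A$ be the Borel set of parameters at which level $c$ is met for all $T\ge T_0$. Suppose $\theta_0$ is a regular Lebesgue density point of $A$ with $c_\star(\theta_0)>c$. Integrating Lemma 3.8 over $\|e\|\le1$ shows that

$$\int_{-H}^H\operatorname{vol}\big\{e:\|e\|\le1,\ \theta_0+T^{-1/3}(e+hu)\notin A\big\}\,dh$$

stays bounded away from zero. At a density point, however, this integral tends to zero. Almost every point of $A$ is a regular density point, so $c_\star\le c$ almost everywhere on $A$. Take the countable union of the exceptional sets over $c$ and $T_0$.

(b) Let $\bar\theta$ be an interior point of $\Theta$. Choose $k>0$ so large that $\bar\theta+hu/k\in\Theta$ for all $|h|\le H$. With $e=k(\bar\theta-\theta_0)$ and $\psi=T^{-1/3}\le1/k$,

$$\theta^{(h)}=(1-k\psi)\theta_0+k\psi(\bar\theta+hu/k)\in\Theta.$$

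Apply Lemma 3.8. ∎

An exceptional set in (a) is unavoidable, since an algorithm may be tailored to one parameter. Combining Theorems 3.6(c) and 3.9(b) also gives an exact worst-case constant.

**Corollary 3.10.** *Let $\Theta\subseteq\Theta_0$ be compact and convex with nonempty interior. Suppose every nonzero $\theta\in\Theta$ is regular and has a unique optimal action. Then the infimum of the levels that one algorithm can meet on all of $\Theta$, for all noise processes satisfying Assumption 1, converges to $\sup_\Theta c_\star$ as $T\to\infty$.*

For example, the corollary applies to $\Theta=\Theta_0$ when $\mathcal D_0$ is the unit ball and $B$ has no positive eigenvalue. For $\theta\ne0$ and any Lagrange multiplier $\nu\ge0$, the vector $\theta-\nu B\theta$ is nonzero, so its direction $x$ is the unique optimum. Two distinct multipliers would force $B\theta=zx$ and make $\theta$ a positive multiple of $x$, which gives a positive eigenvalue. Thus the multiplier is also unique.

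For a compact convex program with a strictly feasible point and unique primal and dual solutions, the directional derivatives of the value in the parameter equal those of the Lagrangian [15]. They are therefore linear in the direction. Since $V$ is locally Lipschitz, $\theta$ is regular.

## 4. NUMERICAL RESULTS

We evaluate the constant in closed form on one instance; no simulation is involved. Take $\mathcal D_0=[-1,1]^2$, the constraint $x_1\theta_2\le1/2$, and $\theta_\star=(1,1)$. Near $\theta_\star$, we have $V(\theta)=\theta_1/(2\theta_2)+\theta_2$, so the instance is regular. Its optimum is $x_\star=(1/2,1)$, with $\Delta=0$ and $\nu=1$.

The representation

$$B^\top x_\star=(0,\tfrac12)=\tfrac13(\tfrac12,1)+\tfrac16(-1,1)$$

has cost $1/\sqrt{24}$. Conversely, $u=\sqrt{2/3}\,(-1,\tfrac12)$ satisfies (22) at the four vertices of the safe set, and hence on the whole safe set by convexity. It follows that $\kappa_{\theta_\star}(B^\top x_\star)\ge x_\star^\top Bu=1/\sqrt{24}$. Thus $\Gamma=1/\sqrt{24}$. For $R=1$ and $\delta=0.05$, formula (1) gives the following values.

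| Allowed violation probability $\delta_s$ | $q$ | Optimal leading term |
|---|---|---|
| $0.05$ | $1.96$ | $1.63\,T^{2/3}$ |
| $10^{-3}$ | $2.37$ | $1.85\,T^{2/3}$ |
| $10^{-6}$ | $3.20$ | $2.26\,T^{2/3}$ |

Positivity of $\Gamma$ is not special to this example. Suppose $\nu(\theta)>0$, and put $u=\theta/V(\theta)-B\theta/z$. On the safe set, $0\le s_\theta\le g_\theta/\nu(\theta)$ and $x^\top u=s_\theta(x)/z-g_\theta(x)/V(\theta)$. A small positive multiple of $u$ therefore satisfies (22). Hence $\Gamma(\theta)>0$ whenever some optimal action has $x_\star^\top Bu\ne0$, that is, $V(\theta)\,x_\star^\top B^2\theta\ne z^2$.

## 5. CONCLUSION

For linear bandits with an unobserved linear safety constraint, the optimal high-probability coefficient of $T^{2/3}$ is $3(qR\Gamma)^{2/3}$ at almost every instance. Targeted-LTS attains it to any prescribed accuracy. This answers the question raised in [9]: at fixed confidence the logarithmic factors can be removed, the exponent cannot be lowered in general, and the best constant is (1).

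The sharp result is asymptotic. It assumes a known horizon and fixed confidence levels, and we give no explicit bound on the horizon at which Theorem 3.6(b) takes effect. We also do not identify the optimal lower-order term when $\Gamma=0$.
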